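# Symbolic Automatic Certificates and Their Strength in Bounded Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic automatic relations (SARs) were proposed as a language for models of constrained Horn clauses (CHCs), with a checker that passes each verification condition to a CHC solver for linear arithmetic. We ask how much can be proved in this way. We study *ranked certificates*, in which each predicate is presented by a deterministic linear-arithmetic machine with a lexicographic ranking function, and each verification condition has a linear-arithmetic solution. If a CHC system over integers and lists has such a certificate, then Buss's theory $T^1_2$ proves that it has no refutation. Conversely, if $T^1_2$ proves a deterministic linear-arithmetic program safe, then its CHCs have a ranked certificate, provided that they record the input, a step counter and a step budget, and that errors are reported after a suitable polynomial delay. For such programs, ranks bounded by the budget correspond in the same way to $S^1_2$.

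## 1 Introduction

Many CHC solvers prove a program safe by finding a model in linear integer arithmetic, although simple programs on lists and integers often have no such model. Shimoda, Kobayashi, Sakayori and Sato [16] proposed a way around this limit that keeps the linear solvers. A *learner* describes a candidate model by symbolic automatic relations. A *teacher* checks each clause by running the automata of its atoms side by side, and reduces that check to a new CHC system over the integers.

Their checker is incomplete, but it succeeded on almost all of their benchmarks. They left the learner, and a comparison with methods based on induction, for future work. Behind both tasks lies a basic question. *With the best possible learner, and a back end that finds a linear-arithmetic model whenever one exists, what can the method prove?*

The question needs one adjustment. The teacher receives one presentation of a predicate and another of its negation, and its queries do not test that the two are complementary. We show that this assumption can hide an entire correctness proof. We therefore obtain both presentations from one deterministic machine, whose termination is witnessed by a lexicographic ranking function. The resulting certificate can be checked in Presburger arithmetic with nothing taken on trust.

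The answer comes from bounded arithmetic. The theory $S^1_2$ formalizes polynomial-time reasoning, and $T^1_2$ formalizes polynomial local search [2,3]. Consider deterministic linear-arithmetic programs, encoded with their input, a step counter and a step budget, and allow a polynomial delay before errors are reported. We obtain the following exact correspondence.

| Termination of the machines | Programs that can be certified |
|---|---|
| ranks bounded by the step budget | those that $S^1_2$ proves safe |
| arbitrary Presburger lexicographic ranks | those that $T^1_2$ proves safe |
| taken on trust | all safe programs |

Both directions of the middle row face an obstacle. A ranked machine can run for non-elementary time, so $T^1_2$ cannot simulate it. On the other hand, $T^1_2$ proves nonlinear statements such as the determinant identities, whereas the invariants in a certificate can mention neither a product of variables nor the $i$-th bit of a number.

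Our results are (i) the upper bound $T^1_2$ for all CHC systems over integers and lists (Theorem 1); (ii) the exact correspondence for programs (Theorem 2 and Proposition 1); and (iii) as consequences, a safe program with a simple SAR model but no ranked certificate, and an equivalence between bounding the ranks and a conservativity problem for $T^1_2$ over $S^1_2$.

Section 2 fixes notation and Section 3 defines certificates. Section 4 proves the upper bound, and Section 5 turns proofs into certificates. Section 6 draws consequences, Section 7 reviews earlier work, and Section 8 lists open questions. Two lemmas are proved in the appendix.

## 2 Preliminaries

*Notations.* We write $\|x\|$ for the maximum norm of a tuple and $\ell(x)$ for the binary length of a natural number. A relation or function is *Presburger* if it is first-order definable in $(\mathbb Z,+,<)$. By quantifier elimination, Presburger functions are piecewise linear. They are thus computable in polynomial time and increase binary length by at most a constant.

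### 2.1 Constrained Horn Clauses

A *clause* has the form $A_0\Leftarrow A_1\wedge\dots\wedge A_n\wedge\varphi$. The $A_i$ are atoms, except that $A_0$ may be $\bot$, and $\varphi$ is a Presburger constraint. Integer arguments are Presburger terms. A list argument has the form $\mathit{cons}(z_1,\dots\mathit{cons}(z_d,X)\dots)$, where $d\ge0$ and $X$ is a list variable or $\mathit{nil}$. Destructors and list comparisons can be defined by further clauses. A *system* is a finite set of clauses. It is *linear* if $n\le1$ in every clause.

A *refutation* is a finite sequence of ground instances of clauses with true constraints, in which every body atom is an earlier head and the last head is $\bot$. Integers are written in binary and lists are written in full. A system $\Pi$ is satisfiable iff it has no refutation. We write $\mathrm{Con}(\Pi)$ for the arithmetical sentence stating the latter.

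### 2.2 Bounded Arithmetic

We use $S^1_2$ and $T^1_2$ [2,13] in their conservative extensions by the function symbols of Cook's PV [4], as presented in [5]. The initial functions are a few Presburger functions for binary notation, together with
$$\mathrm{pad}(x,y)=x2^{\ell(y)},\qquad \mathrm{chop}(x,y)=\lfloor x/2^{\ell(y)}\rfloor,\qquad x\#y=2^{\ell(x)\ell(y)},$$
each specified by its recursion from $\lfloor y/2\rfloor$ to $y$. Further symbols are introduced by composition and *limited recursion on notation*:
$$f(0,y)=g(y),\qquad f(x,y)=h_b\bigl(x,y,f(\lfloor x/2\rfloor,y)\bigr)\quad(x>0).$$
Here $h_b(x,y,v)$ is $h(x,y,v)$, unless that number is longer than $b(x,y)$, in which case it is $b(x,y)$.

A $\Sigma^b_1$ formula may be taken to be $\exists y\le t\ \theta$ with $\theta$ quantifier-free. A $\forall\Pi^b_1$ sentence may be taken to be a universal sentence, such as $\mathrm{Con}(\Pi)$. We use three known facts.

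- **(B1)** $S^1_2$ is axiomatized by the defining equations, some true Presburger facts about binary notation, and $\Sigma^b_1$ induction from $\lfloor x/2\rfloor$ to $x$ [5]. Adding $\Sigma^b_1$ induction from $x$ to $x+1$ gives $T^1_2$.
- **(B2)** $T^1_2$ proves the least number principle for $\Sigma^b_1$ formulas [2].
- **(B3)** There is a polynomial-time determinant function on integer matrices for which $S^1_2$ proves cofactor expansion and vanishing on repeated rows or columns [17,18].

Integers are coded with a sign bit. Both theories prove all true Presburger sentences, because they prove the axioms of discretely ordered abelian groups with division with remainder by each positive numeral, and these axioms are complete.

## 3 Symbolic Automatic Certificates

We first define the presentations of predicates, then certificates, and finally the programs to which Theorem 2 applies.

### 3.1 Machines

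**Definition 1 (Machine).** A *machine* for a predicate on integers consists of Presburger functions $\mathit{in}$ and $\delta$ and a Presburger set $\mathit{acc}$. Its states are integer tuples of a fixed length. A state $s$ is *halted* if $\delta(s)=s$. On input $z$, the machine iterates $\delta$ from $\mathit{in}(z)$. If it reaches a halted state, it accepts when that state is in $\mathit{acc}$ and rejects otherwise.

The machine is *ranked* if it comes with a Presburger function $\rho$ from states to $\mathbb N^r$ such that $\rho(\delta(s))<_{\rm lex}\rho(s)$ for every state $s$ that is not halted.

If the predicate also has list arguments, then $\delta$ receives their next entries at each step, with the padding symbol $\square$ for a list that has ended. We write $\delta(s)$ for the step on which all entries are $\square$. Halting and ranking refer to this step, and the verdict is taken only after all lists have ended.

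A machine that always halts defines a $\Delta_1^{\rm SAR}$ predicate in the sense of [16]. Existentially quantified lists $Y$ hold the run, and a symbolic synchronous automaton reading $Y$ and $\mathit{tail}(Y)$ checks it. Complementing $\mathit{acc}$ presents the negation. The predicates *sorted*, *nth*, *length* and *prefix* of [16] all have ranked machines.

### 3.2 Certificates

**Definition 2 (Certificate).** Assign a machine to each predicate of $\Pi$. Let $c$ be a clause $P_0(t_0)\Leftarrow P_1(t_1)\wedge\dots\wedge P_n(t_n)\wedge\varphi$ over the integer variables $z$. Its *lockstep system* is
$$\begin{aligned}
L(z,\mathit{in}_0(t_0),\dots,\mathit{in}_n(t_n))&\Leftarrow\varphi,\\
L(z,\delta_0(s_0),\dots,\delta_n(s_n))&\Leftarrow L(z,s_0,\dots,s_n),\\
\bot&\Leftarrow L(z,s_0,\dots,s_n)\wedge\bigwedge_{i}\delta_i(s_i)=s_i\wedge\neg\mathit{acc}_0(s_0)\wedge\bigwedge_{i\ge1}\mathit{acc}_i(s_i).
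\end{aligned}$$
Component $0$ is omitted if the head is $\bot$.

If $c$ involves lists, $L$ also holds an end flag for each list variable and a queue for each list argument, initially $z_1,\dots,z_d$. A step chooses the next entry of each list variable, with $\square$ permanent once chosen and $\mathit{nil}$ always supplying $\square$. It appends these entries to the corresponding queues and passes the front entries to the machines. The last clause also requires that all variables have ended and all queues contain only $\square$.

The machines *pass the teacher* if every lockstep system has a Presburger model, called an *invariant*. A *ranked certificate* consists of ranked machines together with such invariants.

Checking a ranked certificate means deciding finitely many Presburger sentences. If the check succeeds, the machines define a model of $\Pi$.

*Remark 1.* The lockstep system is the reduction of [16, Section 5] specialized to machines, with queues in place of the elimination of $\mathit{cons}$. The original reduction also stores the next state of each run and forgets the states of finished runs. Neither difference affects the existence of Presburger models. Forgotten states can be quantified existentially. In the other direction, one substitutes $\delta(s)$ for the next state and lets finished runs repeat their halted states.

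*Example 1.* Consider
$$S(0,0),\qquad S(n+1,y+2n+1)\Leftarrow S(n,y)\wedge n\ge0,\qquad \bot\Leftarrow S(n,y)\wedge S(n,y')\wedge y\ne y'.$$
For $n\ge0$, every model is the graph of squaring, so no model is Presburger. Let the machine replace $(n,y)$ by $(n-1,y-2n+1)$ while $n>0$, and accept at $(0,0)$. Its rank is $\max(n,0)$. The three invariants are $s_0=(0,0)$; $\delta(s_0)=s_1$; and "$s_1,s_2$ agree in $n$ and differ in $y$". ∎

The next proposition explains why we ask for ranks.

**Proposition 1.** *Every decidable model of a linear system over the integers is defined by machines that halt on all inputs and pass the teacher.*

*Proof.* Machines can simulate counter machines. So there is a machine $D$ without input that runs forever and announces every ground atom with its truth value in the model.

The machine for $P(z)$ simulates $D$ and keeps a set $F$ of forbidden verdicts. Initially $F$ contains each verdict on $P(z)$ that falsifies an instance of a one-atom clause. Suppose that $D$ announces an atom $A$ with value $b$. The machine first adds to $F$ each verdict that, together with the value $b$ for $A$, falsifies an instance of a two-atom clause. This is a Presburger test. Then, if $A$ is $P(z)$, it halts with verdict $b$ if $b\notin F$, and counts upward forever otherwise. Since $D$ lists a model, the true value is never forbidden. The machine therefore halts with that value.

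In a lockstep system, the *bad verdict* is rejection for the head and acceptance for the body atom. Call a component *harmless* if it is counting forever, has halted with the other verdict, or is still running with its bad verdict forbidden. A harmless component stays harmless and never halts with its bad verdict.

For a one-atom clause, the component is harmless from the start. For a two-atom clause, use the invariant "some component is harmless, or both are running on the atoms of this clause instance with the same state of $D$". When either atom is announced, its own component becomes harmless if the announced value is not its bad verdict, and the other component becomes harmless if it is. A clause without atoms has an unsatisfiable constraint and the empty invariant. ∎

For clauses with atoms, these invariants work even if $D$ lists a wrong interpretation. In that case the machines fail to halt on some inputs. All the work has been moved into the assumption of termination.

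### 3.3 Programs

**Definition 3 (Program).** A *program* $p=(\mathit{in},\pi,E)$ consists of a Presburger input function, a Presburger step function, and a Presburger set of error states, all of which are halted. It need not terminate. The sentence $\mathrm{Safe}(p)$ states that $\pi^{\ell(y)}(\mathit{in}(w))\notin E$ for all $w$ and $y$. The system $\Pi(p)$ is
$$\begin{aligned}
R(w,m,0,\mathit{in}(w))&\Leftarrow m\ge0,&&\text{(init)}\\
R(w,m,j+1,\pi(x))&\Leftarrow R(w,m,j,x)\wedge0\le j<m,&&\text{(step)}\\
\bot&\Leftarrow R(w,m,m,x)\wedge m\ge0\wedge E(x).&&\text{(goal)}
\end{aligned}$$
We call $m$ the *budget*. A ranked certificate for $\Pi(p)$ is *clocked* if its machine keeps $m$ in an unchanged register and every component of its rank is at most $\max(m,2)$.

**Definition 4 (Delay).** The program $p_k$ is the following, with one step per loop iteration.

```
x := in(w);  a := ‖w‖;  n := 2
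while ¬E(x) or a > 0:  (x, a, n) := (π(x), ⌊a/2⌋, n+1)
repeat k times:
    (i, y) := (0, 0)
    while i < n:  (i, y) := (i+1, y+n)
    n := y
error
```

If $p$ fails on $w$ after $t$ steps, then $p_k$ fails after a number of steps polynomial in $t+\ell(\|w\|)$. If $p$ never fails on $w$, neither does $p_k$. Failing runs and refutations can be converted into one another in polynomial time, and $S^1_2$ verifies the conversions by induction along the run. Hence, for each $k$, it proves
$$\mathrm{Safe}(p)\leftrightarrow\mathrm{Safe}(p_k)\leftrightarrow\mathrm{Con}(\Pi(p_k)),\qquad \mathrm{Safe}(p)\leftrightarrow\mathrm{Con}(\Pi(p)).\tag{1}$$

*Remark 2.* The budget and the delay do not help a solver that looks only for Presburger models. Given such a model of $\Pi(p_k)$, take the set of all $x$ such that, for some $w,n$ and $j,a\ge0$, the first-loop state $(x,a,n)$ satisfies $R(w,m,j,\cdot)$ for all large $m$. This Presburger set contains the initial states of $p$, is closed under $\pi$, and avoids $E$.

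## 4 Upper Bound

The natural soundness proof for a certificate runs all machines until they halt, which $T^1_2$ cannot do. Instead, we minimize the total rank over all assignments of states that satisfy the invariants, whether or not these states are reachable. The minimization is an integer linear problem. We need the classical bound on solutions of such problems [8] inside the theory; the proof is in Appendix A.1.

**Lemma 1.** *There is a polynomial $Q$ for which $T^1_2$ proves: if a system $Av=b$ of size $N$ with integer coefficients has a solution in natural numbers, then it has one of size at most $Q(N)$.*

**Theorem 1.** *If a system $\Pi$ over integers and lists has a ranked certificate, then $T^1_2\vdash\mathrm{Con}(\Pi)$.*

*Proof.* Pad all ranks with zeros to a common length $r$. Obtain $I_c(s_0,\dots,s_n)$ from the invariant of clause $c$ by quantifying $z$ existentially and requiring that all lists have ended and all queues contain only $\square$. Then $I_c$ is preserved by a simultaneous step of the machines, and it excludes halted states whose verdicts falsify $c$. These facts and the ranking conditions are true Presburger sentences, so $T^1_2$ proves them.

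Work in $T^1_2$ and suppose that a refutation is given. A *snapshot* assigns a state $s_A$ of the appropriate machine to each ground atom $A$ of the refutation, so that $I_c(s_{A_0},\dots,s_{A_n})$ holds for each of its clause instances. The *weight* of a snapshot is $\sum_A\rho(s_A)\in\mathbb N^r$.

*A snapshot exists.* Choose $T$ one larger than the length of the longest list in the refutation, or $T=0$ if there are no lists. Run the machine of each atom for $T$ steps. This takes polynomial time. By induction on the number of steps, the invariant of each clause instance holds throughout. After $T$ steps we have a snapshot.

*Some snapshot has lexicographically least weight.* Write integers as differences of natural numbers. Each $I_c$, and the graph of each rank, is then a fixed finite union of projections of sets of the form $\{v\in\mathbb N^d:Av=b\}$. The theory proves this, with Presburger functions that select a member of the union and a vector $v$.

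Suppose that some snapshot has a weight beginning with $a_1,\dots,a_i$. Select a member of the relevant union for each clause instance and each atom, and add $i$ equations for the weight. This gives a solvable linear system, and each of its solutions yields a snapshot whose weight begins with $a_1,\dots,a_i$. Its size is polynomial in the size of the refutation and the lengths of $a_1,\dots,a_i$. By Lemma 1, there is such a snapshot whose size is polynomial in the same quantities.

Thus "some snapshot has a weight beginning with $a_1,\dots,a_i$" is equivalent to a $\Sigma^b_1$ formula. Since $r$ is fixed, $r$ applications of (B2) give a snapshot of least weight.

*Contradiction.* Applying one step to all states of this snapshot gives another snapshot. If any state were not halted, the weight would decrease, because the lexicographic order is compatible with addition. So all states are halted. By induction along the refutation, the state of every head atom is accepting. The last clause instance then contradicts its $I_c$. ∎

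## 5 From Proofs to Certificates

This section proves the converse for programs. We describe the idea, construct the machine, and prove the correspondence.

### 5.1 Overview

Think of a failing run as a row of copies of one machine, with a copy for each atom $R(w,m,j,x)$, $0\le j\le m$. The certificate must show that copy $0$ accepts, that copy $j+1$ accepts whenever copy $j$ does, and that copy $m$ rejects.

All copies know $w$ and $m$, so they can carry out one common computation. Suppose that this computation iterates a Presburger function $\gamma$ from $s$ for $m$ steps. In general, no Presburger invariant can remember that the result is $\gamma^m(s)$. The row as a whole can remember it. Copy $j$ keeps the $j$-th intermediate value, and the invariant for two neighbours says that their values differ by one application of $\gamma$. We call such a distributed record a *table*.

Now suppose that two tables with the same start and length had different results. Copy $j$ could then accept iff its two entries agree, which would meet all three requirements. So it suffices for the common computation to reach a conflict between tables. We let it search for one by repeatedly improving candidates for least elements, as in Hilbert's substitution method [1]. If no finite search is forced into a conflict, compactness gives a model of bounded arithmetic in which the program fails.

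### 5.2 Translation

Fix a program $p=(\mathit{in},\pi,E)$. A *register* is either a number or a table. A table $T$ has a *type*, which is a Presburger function $\gamma:\mathbb Z^d\to\mathbb Z^d$, and fields $\mathrm{start}(T),\mathrm{end}(T)\in\mathbb Z^d$ and $\mathrm{len}(T)\in\mathbb Z$. Presburger formulas refer to a table through these fields. The components of $w$, and $m$, are number registers.

**Definition 5 (Script).** A *script* is a finite sequence of items, each of which introduces new registers.

- A *number item* introduces a number and prescribes its value as a Presburger function of earlier registers.
- A *table item* introduces a table and prescribes its start and length as Presburger functions of earlier registers.
- A *minimum item* introduces a tuple $v$ of registers whose first member $v_1$ is a number. It carries a Presburger formula $\varphi(v)$ that may mention earlier registers and implies $v_1\ge0$.

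The first item introduces a table $T_1$ of type $\pi$, with start $\mathit{in}(w)$ and length $m$. The script is *short* if each of its formulas $\varphi$ also implies $v_1\le m$.

A *valuation* assigns integers to all numbers and fields, with $m\ge0$. A tuple $u$ of registers from anywhere in the script, of the same sorts as $v$, *improves* a minimum item if $\varphi(u)$ holds and either $\varphi(v)$ fails or $u_1<v_1$. A valuation is *settled* if it obeys all prescriptions and no minimum item can be improved. It is *consistent* if the following conditions hold, for all tables $T,T'$ with a common type $\gamma$ and a common start.

- **(C0)** $\mathrm{end}(T_1)\in E$.
- **(C1)** If $\mathrm{len}(T)=0$, then $\mathrm{end}(T)=\mathrm{start}(T)$.
- **(C2)** If $\mathrm{len}(T')=\mathrm{len}(T)$, then $\mathrm{end}(T')=\mathrm{end}(T)$.
- **(C3)** If $0\le\mathrm{len}(T)<m$ and $\mathrm{len}(T')=\mathrm{len}(T)+1$, then $\mathrm{end}(T')=\gamma(\mathrm{end}(T))$.

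Both properties are Presburger. In particular, a valuation need not give a table its true end value.

**Definition 6 (Machine of a script).** On input $(w,m,j,x)$, the machine stores its input and the registers of the script. Each table has an additional field $\mathrm{cell}(T)$. For $T$ of type $\gamma$, put
$$\mathrm{next}_T(i,y)=\begin{cases}\gamma(y)&\text{if }i<\mathrm{len}(T),\\ y&\text{otherwise.}\end{cases}$$
A pointer starts at the first item, and the items before it are called *complete*. The machine executes the item at the pointer as follows and then advances the pointer.

1. For a number item, it assigns the prescribed value.
2. For a minimum item, it sets all numbers and all fields of $v$, including cells, to zero.
3. For a table item, it assigns the prescribed start and length, and sets the end and the cell to the start. Then, for $e=0,\dots,m-1$, it performs the step
$$\mathrm{end}(T):=\mathrm{next}_T(e,\mathrm{end}(T));\qquad\text{if }e<j\text{ then }\mathrm{cell}(T):=\mathrm{next}_T(e,\mathrm{cell}(T)).$$

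When all items are complete, the machine looks for a minimum item and a tuple $u$ that improves it. There are finitely many candidates, and it takes the first in a fixed order. It copies $u$ into $v$, including cells, and moves the pointer to just after that item. If there is no improvement, it halts.

Its verdict is determined by the first violated instance of (C0)–(C3), again in a fixed order.

| Violation | Accept iff |
|---|---|
| (C0) | $x=\mathrm{cell}(T_1)$ |
| (C1) | $\mathrm{cell}(T)=\mathrm{start}(T)$ |
| (C2) | $\mathrm{cell}(T')=\mathrm{cell}(T)$ |
| (C3) | $\mathrm{cell}(T')=\mathrm{cell}(T)$ when $j\le\mathrm{len}(T)$, and $\mathrm{cell}(T')=\gamma(\mathrm{cell}(T))$ when $j>\mathrm{len}(T)$ |

If nothing is violated, it rejects. States with $m<0$, with an illegal control value, or with a loop counter outside $[0,m]$ are declared halted and get rank zero.

For the other states, the rank concatenates one pair per item, in the order of the script. The pair is $(2,0)$ for an item that is waiting to be executed, and $(1,m-e)$ for a table in progress. It is $(0,0)$ for a complete number or table item. For a complete minimum item it is $(0,v_1)$ if $\varphi(v)$ holds, and $(1,0)$ otherwise.

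Each step lowers the pair of the item it acts on and leaves all earlier pairs unchanged. So the machine is ranked. If the script is short, all components are at most $\max(m,2)$.

### 5.3 Correctness

**Lemma 2.** *If some script has no valuation that is both settled and consistent, then $\Pi(p)$ has a ranked certificate. If that script is short, the certificate is clocked.*

*Proof.* Take the machine of the script. Call $j$, $x$ and the cells *private*, and the rest of the state *public*. The evolution of the public part does not depend on the private part.

All three invariants state that $m\ge0$, that the control values are legal, and that all complete items, and any table in progress, obey their prescriptions. This is preserved, because a change to an item makes all later items incomplete. The invariants also contain the following statements.

- For (init): $j=0$, $x=\mathit{in}(w)$, and $\mathrm{cell}(T)=\mathrm{start}(T)$ for each table that is complete or in progress.
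- For (goal): $j=m$, $x\in E$, and $\mathrm{cell}(T)=\mathrm{end}(T)$ for each such table.
- For (step), with primes marking the machine of the head: the public parts are equal, $0\le j<m$, $j'=j+1$, $x'=\pi(x)$, and each complete table satisfies
$$\mathrm{cell}'(T)=\mathrm{next}_T(j,\mathrm{cell}(T)).\tag{2}$$
A table in progress satisfies $\mathrm{cell}'(T)=\mathrm{cell}(T)$ if $e\le j$, and (2) if $e>j$.

The loop for a table preserves these statements. For (init) it never changes the cell, and for (goal) it changes the cell and the end together. For (step), both cells are updated when $e<j$, only the primed cell when $e=j$, and neither when $e>j$. The loop finishes with $e=m>j$, so (2) holds then.

A table with all fields zero satisfies the statements because its length is zero. Copying a complete table preserves them too, since they depend only on its type, its fields and $j$.

It remains to check the verdicts. At a halted state satisfying the invariant, the public valuation is settled, so by assumption it violates one of (C0)–(C3). For (step), both machines select the same violation.

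For (init), cells equal starts and $j=0$, so each of the four tests succeeds. For (goal), cells equal ends and $j=m$, so the violation makes the selected test fail. In case (C0), this is because $x\in E$ and $\mathrm{end}(T_1)\notin E$.

For (step), suppose that the unprimed test succeeds, and apply (2).

- In case (C0), $j<m=\mathrm{len}(T_1)$, so $\pi$ is applied to both sides of the equation.
- In case (C1), the cell is unchanged.
- In case (C2), the same function is applied to both cells.
- In case (C3), $\gamma$ is applied to both cells if $j<\mathrm{len}(T)$, only to the cell of $T'$ if $j=\mathrm{len}(T)$, and to neither if $j>\mathrm{len}(T)$.

In every case the primed test succeeds. ∎

To describe what happens when Lemma 2 does not apply, we introduce a theory $\mathsf U$. Its language has symbols for all Presburger functions and relations, constants $w$ and $m$, and a tuple-valued symbol $\mathrm{It}_\gamma(s,i)$ for each type $\gamma$. Its axioms are the true Presburger sentences, $m\ge0$, the equations
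$$\mathrm{It}_\gamma(s,0)=s,\qquad \mathrm{It}_\gamma(s,i+1)=\gamma(\mathrm{It}_\gamma(s,i))\quad(0\le i<m),$$
and *minimization*: every nonempty set of nonnegative elements defined by an existential formula with parameters has a least element. The theory $\mathsf U^-$ has minimization only for subsets of $[0,m]$. Let $\mathrm{Fail}(p)$ be the sentence $E(\mathrm{It}_\pi(\mathit{in}(w),m))$.

**Lemma 3.** *If $\Pi(p)$ has no ranked certificate, then $\mathsf U+\mathrm{Fail}(p)$ has a model. If it has no clocked certificate, then $\mathsf U^-+\mathrm{Fail}(p)$ has a model.*

*Proof.* By dovetailing, construct an infinite script in which every item that can be formed from finitely many of its registers eventually occurs. For the second claim, use only items allowed in short scripts.

By Lemma 2, every finite prefix has a settled and consistent valuation. Such a valuation restricts to one for each shorter prefix. By compactness, there is a valuation of all registers in a model of Presburger arithmetic that is settled and consistent on every prefix.

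Let $G$ be the set of values of the number registers. Because of the number items, $G$ contains the fields of all tables and is closed under all Presburger functions. It is therefore an elementary substructure.

For each $\gamma$ and all $s,i$ in $G$, some table of type $\gamma$ has start $s$ and length $i$. Define $\mathrm{It}_\gamma(s,i)$ to be its end. This is well defined by (C2). Conditions (C1) and (C3) give the two equations, and (C0) gives $\mathrm{Fail}(p)$.

Finally, consider an existentially defined set of nonnegative elements, contained in $[0,m]$ for the second claim. Its parameters are values of registers. Name each $\mathrm{It}$-term of the defining formula by a table with the appropriate start and length. The set then takes the form
$$\{u_1: u\text{ is a tuple of registers and }\varphi(u)\},$$
where $\varphi$ is Presburger and includes the required bounds on $u_1$. The script contains a minimum item for $\varphi$, and no tuple improves it. If the set is nonempty, $v_1$ is therefore its least element. ∎

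The delay makes the budget long enough to accommodate any polynomial-time computation. This is the content of the next lemma, proved in Appendix A.2.

**Lemma 4.** *If $\mathsf U+\mathrm{Fail}(p_k)$ has a model for every $k$, then $T^1_2+\neg\mathrm{Safe}(p)$ has a model. The same holds with $\mathsf U^-$ and $S^1_2$.*

**Theorem 2.** *Let $p$ be a program.*

1. *$T^1_2\vdash\mathrm{Safe}(p)$ iff $\Pi(p_k)$ has a ranked certificate for some $k$.*
2. *$S^1_2\vdash\mathrm{Safe}(p)$ iff $\Pi(p_k)$ has a clocked certificate for some $k$.*

*Proof.* (Only if) Suppose that no $\Pi(p_k)$ has a certificate of the stated kind. Apply Lemma 3 to each $p_k$, and then Lemma 4. The theory has a model in which $\mathrm{Safe}(p)$ is false.

(If) Part 1 follows from Theorem 1 and (1). For part 2, work in $S^1_2$. A failing run of $p$ gives a failing run of $p_k$, say of $m$ steps, and hence a refutation with $m+1$ atoms, all with budget $m$. Run the machine on each atom for $(m+3)^r$ steps, where $r$ is the length of its rank. This takes time polynomial in the size of the run.

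By induction, the invariants hold throughout. The rank, read as a number in base $m+3$, decreases until the machine halts, so all final states are halted. Induction along the refutation now gives a contradiction, as in Theorem 1. ∎

## 6 Consequences

A step of a Turing machine is a Presburger function of its control state and of the two halves of its tape, read as numbers. Moreover, $S^1_2$ verifies the usual implementation of each PV function by a Turing machine. So every $\forall\Pi^b_1$ sentence is equivalent in $S^1_2$ to $\mathrm{Safe}(p)$, for a program $p$ that tests whether its input is a counterexample. With Theorems 1 and 2 and (1), this gives a statement that does not mention programs or delays.

**Corollary 1.** *A $\forall\Pi^b_1$ sentence is provable in $T^1_2$ iff it is equivalent in $S^1_2$ to $\mathrm{Con}(\Pi)$ for some system $\Pi$ with a ranked certificate.* ∎

Next, being able to express a model is not enough to certify it.

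**Corollary 2.** *There is a program $p$ such that every $\Pi(p_k)$ has a model defined by a ranked machine, but no $\Pi(p_k)$ has a ranked certificate.*

*Proof.* Let $p$ fail when its input codes a proof of a contradiction in Robinson arithmetic. Then $p_k$ is safe. A model of $\Pi(p_k)$ is defined by the machine that recomputes $j$ steps from $w$ and compares the result with $x$. However, even $I\Delta_0+\exp$, which proves the theorems of $T^1_2$, does not prove the consistency of Robinson arithmetic [19]. Apply Theorem 2. ∎

Finally, a learner might try to narrow its search to clocked certificates.

**Corollary 3.** *The following are equivalent.*

1. *Whenever $\Pi(p)$ has a ranked certificate, some $\Pi(p_k)$ has a clocked certificate.*
2. *$S^1_2$ proves every $\forall\Pi^b_1$ theorem of $T^1_2$.*

*Proof.* Assume 2. A ranked certificate for $\Pi(p)$ gives $T^1_2\vdash\mathrm{Safe}(p)$, hence $S^1_2\vdash\mathrm{Safe}(p)$, and Theorem 2 gives 1.

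Assume 1, and write a $\forall\Pi^b_1$ theorem of $T^1_2$ as $\mathrm{Safe}(p)$. Some $\Pi(p_k)$ has a ranked certificate, so some $\Pi((p_k)_l)$ has a clocked one. By Theorem 2 and (1), $S^1_2\vdash\mathrm{Safe}(p)$. ∎

To our knowledge, statement 2 is open; see [13] for background.

## 7 Related Work

SARs, the encoding of machine runs by lists, and the reduction of the teacher's queries to integer CHCs are due to Shimoda et al. [16]. Later solvers for data structures use catamorphisms [11] or tuple patterns [12] as their languages of models. Our question is different from the choice of language: it concerns what can be certified once a model is expressible.

Products of programs are known to make nonlinear properties accessible to linear invariants. Examples include predicate pairing [6], property-directed self-composition [15], and program reductions [7]. The argument of Theorem 1 resembles the use of squeezers [10] and size-reducing simulations [14], which map a counterexample to a smaller one. We know of no characterization of these methods by bounded arithmetic. Hetzl and Vierling [9] use weak theories of induction to prove limits on automated inductive reasoning by clause set cycles.

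The connection between $T^1_2$ and local search is due to Buss and Krajíček [3]. The search in Definition 6 is a form of the substitution method [1], and Lemma 3 is a Henkin-style construction. Lemma 4 follows the familiar method of obtaining a model of bounded arithmetic from a cut. What we add is the distribution of tables over the atoms of a refutation, which lets Presburger invariants support such a search, and the minimization over snapshots, which gives the matching upper bound.

## 8 Conclusion

With deterministic ranked presentations and a linear-arithmetic back end, SARs certify only theorems of $T^1_2$. They certify all of its $\forall\Pi^b_1$ theorems, once these are encoded as programs with a budget and a polynomial delay. For such programs, clocked certificates correspond to $S^1_2$.

We do not know whether the delay is necessary. It also remains to characterize which systems over lists have ranked certificates without any recoding, and to find certificates efficiently.

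## References

1. Ackermann, W.: Begründung des "tertium non datur" mittels der Hilbertschen Theorie der Widerspruchsfreiheit. Math. Ann. 93 (1925)
2. Buss, S.R.: Bounded Arithmetic. Bibliopolis (1986)
3. Buss, S.R., Krajíček, J.: An application of Boolean complexity to separation problems in bounded arithmetic. Proc. London Math. Soc. 69 (1994)
4. Cook, S.A.: Feasibly constructive proofs and the propositional calculus. STOC (1975)
5. Cook, S.A., Urquhart, A.: Functional interpretations of feasibly constructive arithmetic. Ann. Pure Appl. Logic 63 (1993)
6. De Angelis, E., Fioravanti, F., Pettorossi, A., Proietti, M.: Predicate pairing for program verification. TPLP 18 (2018)
7. Farzan, A., Vandikas, A.: Reductions for safety proofs. POPL (2020)
8. von zur Gathen, J., Sieveking, M.: A bound on solutions of linear integer equalities and inequalities. Proc. AMS 72 (1978)
9. Hetzl, S., Vierling, J.: Unprovability results for clause set cycles. Theor. Comput. Sci. 935 (2022)
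10. Ish-Shalom, O., Itzhaky, S., Rinetzky, N., Shoham, S.: Putting the squeeze on array programs: loop verification via inductive rank reduction. VMCAI (2020)
11. Katsura, H., Kobayashi, N., Sakayori, K., Sato, R.: Automated catamorphism synthesis for solving constrained Horn clauses over algebraic data types. arXiv:2507.20726
12. Kobayashi, N., Sato, R., Shinohara, A., Yoshinaka, R.: Solvable tuple patterns and their applications to program verification. arXiv:2508.20365
13. Krajíček, J.: Bounded Arithmetic, Propositional Logic, and Complexity Theory. Cambridge University Press (1995)
14. Lotan, R., Frenkel, E., Shoham, S.: Proving cutoff bounds for safety properties in first-order logic. arXiv:2408.10685
15. Shemer, R., Gurfinkel, A., Shoham, S., Vizel, Y.: Property directed self composition. CAV (2019)
16. Shimoda, T., Kobayashi, N., Sakayori, K., Sato, R.: Symbolic automatic relations and their applications to SMT and CHC solving. SAS (2021). arXiv:2108.07642
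17. Soltys, M., Cook, S.A.: The proof complexity of linear algebra. Ann. Pure Appl. Logic 130 (2004)
18. Tzameret, I., Cook, S.A.: Uniform, integral, and feasible proofs for the determinant identities. J. ACM 68 (2021)
19. Wilkie, A.J., Paris, J.B.: On the scheme of induction for bounded arithmetic formulas. Ann. Pure Appl. Logic 35 (1987)

## A Supplementary Material for Sections 4 and 5

### A.1 Proof of Lemma 1

Work in $T^1_2$. By (B2), choose a solution $v\in\mathbb N^d$ with the least sum of entries. Put $B=(A\mid -b)$ and $u=(v,1)$, so that $Bu=0$. Since the determinant is a PV function, there is a number $\Delta\ge1$ of length polynomial in $N$ that bounds the absolute values of all minors of $B$.

*Step 1.* Let $u'\neq0$ be a rational vector with $Bu'=0$ and support $S$. We find an integer vector $g\ne0$ with $Bg=0$, support contained in $S$, and $\|g\|\le\Delta$.

Start from the empty submatrix, and add one row and one column from $S$ for as long as this can be done with nonzero determinant. Call the result $C$. If $C$ used all columns in $S$, multiplication by its adjugate would give $u'=0$. So there is a further column in $S$.

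Border $C$ by this column and an extra row, and let $g$ be the vector of cofactors of that row, extended by zeros. It does not depend on the entries of the row, and one of its entries is $\pm\det C\neq0$. The product of any row of $B$ with $g$ is a bordered determinant. This vanishes, either by the maximality of $C$ or because a row is repeated. Only (B3) has been used.

*Step 2.* If $u'\ge0$, we can also arrange that $g\ge0$. If $g\le0$, negate it. If $g$ has entries of both signs, subtract from $u'$ the largest multiple of $g$ that keeps it nonnegative. The result is nonzero and has smaller support. Repeat Step 1 with it.

*Step 3.* Starting with $u$, repeatedly subtract the largest possible multiple of a vector given by Step 2. The support shrinks each time, so
$$u=\sum_i\lambda_ig_i$$
with at most $d+1$ terms, where $\lambda_i>0$, $g_i\ge0$, $g_i\ne0$, $Bg_i=0$ and $\|g_i\|\le\Delta$.

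The loops in Steps 2 and 3 have at most $d+1$ rounds each. A round multiplies a common denominator by at most $\Delta$, and the largest entry by at most $1+\Delta$. These are therefore polynomial-time computations with polynomial-time invariants, and the induction in (B1) verifies them.

If some $\lambda_i>1$, then $g_i\le u$ and the last entry of $g_i$ is $0$. Subtracting $g_i$ would give a solution with a smaller sum. So all $\lambda_i\le1$, and $\|v\|\le(d+1)\Delta$. ∎

### A.2 Proof of Lemma 4

*Induction.* Minimization gives induction up to $a$ for any existential formula $\psi$: take the least $d\in[0,a]$ with $\psi(a-d)$. This works for $a\le m$ in $\mathsf U^-$ and for all $a\geq0$ in $\mathsf U$. We use only $\mathsf U^-$ unless stated otherwise.

By induction, $\mathrm{It}_\gamma(\mathrm{It}_\gamma(s,i),i')=\mathrm{It}_\gamma(s,i+i')$ when $i,i'\ge0$ and $i+i'\le m$, and a halted run stays in the same state. For $0\le i\le m$, define $i\cdot a$, $2^i$ and $x{\downarrow}i$ by iterating addition of $a$, doubling and halving, respectively. Induction shows that $2^i$ is increasing, that $i\cdot a$ is monotone in both arguments for $a\ge0$, and that for $x\ge0$ we have $x{\downarrow}i=0$ iff $x<2^i$.

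*Using the delay.* Take a model of $\mathrm{Fail}(p_k)$. Let $t\le m$ be the first time at which the test of the first loop fails. By induction, the state at any time $i\le t$ is $(\mathrm{It}_\pi(\mathit{in}(w),i),\ \|w\|{\downarrow}i,\ i+2)$. With $n_0=t+2$, we get
$$0\le t\le n_0,\qquad n_0\ge2,\qquad E(\mathrm{It}_\pi(\mathit{in}(w),t)),\qquad\|w\|<2^t.\tag{3}$$
Likewise, a squaring loop entered with $n=n_l$ has $y=i\cdot n_l$ after $i$ iterations, and ends after $n_l$ iterations. All $k$ loops end by time $m$. Thus
$$n_l\le m,\qquad n_{l+1}=n_l\cdot n_l\tag{4}$$
for all $l<k$. By compactness, there is a single model $G$ of $\mathsf U$, respectively $\mathsf U^-$, with elements satisfying (3), and (4) for every $l\in\mathbb N$. Put
$$J=\{i:0\le i\le n_l\text{ for some }l\},\qquad K=\{x:0\le x<2^i\text{ for some }i\in J\}.$$
The set $J\subseteq[0,m]$ is closed under addition and multiplication. The set $K$ is an initial segment closed under addition, so $K\cup-K$ is a Presburger elementary substructure of $G$. For $x\in K$, let $\ell(x)$ be the least $i\ge0$ with $x<2^i$. Then $\ell(x)=\ell(\lfloor x/2\rfloor)+1$ for $x>0$. We make $K$ into the required model.

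*Feasible functions.* Call $f:K^d\to K$ *feasible* if there are Presburger functions $\iota$, $\gamma$ and $\mathit{out}$ with the following property. For every $i\in J$ there is $T\in J$ such that, for all $x$ with entries below $2^i$, the state $\mathrm{It}_\gamma(\iota(x),T)$ is halted and $\mathit{out}$ maps it to $f(x)$.

A feasible function is given on $K$ by the term $\mathit{out}(\mathrm{It}_\gamma(\iota(x),m))$, so it may occur in induction formulas. Each step adds at most a constant number of bits. By induction, the values of $f$ on arguments below $2^i$ therefore lie below a single $2^{i'}$ with $i'\in J$.

Its machine can also be used as a subroutine. By minimization, the standalone run has a first halting time. By induction, the embedded run agrees with the standalone run up to that time. Since $J$ is closed under addition, feasible functions are closed under composition.

Presburger functions are feasible. The functions $\mathrm{pad}$, $\mathrm{chop}$ and $\#$ are computed by a fixed number of successive halving, adding and doubling loops, whose lengths are uniformly bounded in $J$. They are therefore feasible. Their defining equations follow from the equations for $\mathrm{It}$ and $\ell$ above.

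*Recursion on notation.* Suppose that $g$, $h$ and $b$ are feasible, so that $h_b$ is feasible too. Define $f(x,y)$ by the machine that computes $\ell(x)$, sets $v:=g(y)$, and for $j=1,\dots,\ell(x)$ performs the pass
$$v:=h_b\bigl(x{\downarrow}(\ell(x)-j),\,y,\,v\bigr).$$
Fix $i\in J$ and consider arguments below $2^i$. The bounds on $g$ and $b$ give an $i'\in J$ such that the initial value of $v$, and the result of any pass, are below $2^{i'}$. So a single $T\in J$ bounds the duration of the initialization and of any pass that starts with $v<2^{i'}$.

Apply induction on $j\le\ell(x)$ to the existential statement "at some time at most $(j+1)\cdot T$, the machine has just finished $j$ passes, with $v<2^{i'}$ and with $x,y,\ell(x)$ still stored". It follows that the machine halts within $(i+2)\cdot T\in J$ steps. Hence $f$ is feasible, and $f(0,y)=g(y)$.

For $x>0$, the runs on $x$ and on $\lfloor x/2\rfloor$ use the same first argument of $h_b$ in each pass $j<\ell(x)$. A second existential induction shows that they have the same $v$ after $j$ passes, for all $j<\ell(x)$. The last pass of the run on $x$ then gives
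$$f(x,y)=h_b(x,y,f(\lfloor x/2\rfloor,y)).$$
Thus all PV symbols have feasible interpretations on $K$ that satisfy their defining equations.

*The induction axioms.* Induction on notation for a quantifier-free formula $\psi$ follows from induction on $j\le\ell(x)$ for $\psi(x{\downarrow}(\ell(x)-j))$. The successor and addition of PV obey the same recursions on binary digits as those of $G$. By induction on the number of leading digits, they agree with those of $G$, and so the two orders agree as well.

Since $K$ is an initial segment, every $\Sigma^b_1$ formula over $K$ is now expressed by an existential formula over $G$. The same induction on $j$ gives $\Sigma^b_1$ induction on notation, so $K\models S^1_2$ by (B1). If $G\models\mathsf U$, we also have existential induction up to every element of $K$, and so $K\models T^1_2$.

*Failure of $p$.* By (3), the input $w$ is coded in $K$, and $t\in J$. Let $\mathrm{run}(w,y)$ be the tuple of PV functions that computes the state after $\ell(y)$ steps in $\mathrm{Safe}(p)$. Provably in $S^1_2$, it starts at $\mathit{in}(w)$ and advances by $\pi$. Induction on $i\le t$ gives
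$$\mathrm{run}(w,2^i-1)=\mathrm{It}_\pi(\mathit{in}(w),i).$$
For $i=t$, this state is in $E$ by (3). Hence $K\models\neg\mathrm{Safe}(p)$. ∎
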